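# Planning in Reward-Rich Domains with Fewer Rollouts than Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a fraction $\rho$ of all action sequences solve a task reliably. Generate-and-test finds one in about $1/\rho$ trials, and in the infinite-armed bandit model of Goschin et al. [2012] nothing does better. We study the planning problem behind that model: an arbitrary black-box game, an emulator for it, and a joystick that drops each action with probability $\eta$. We prove that the worst-case number of emulator rollouts needed to find a reliable plan is $\rho^{-(1-\eta)+o(1)}$. The upper bound assumes nothing about the game and does not depend on the horizon. Any fixed amount of such noise therefore permits a polynomial improvement over generate-and-test. The main tool is an estimator that evaluates all $M$ crossovers of a constant number of random plans from about $M^{1-\eta}$ rollouts. For standard Gaussian plans with Gaussian action noise of variance $\sigma^2$, we show that the exact exponent is $1/(1+\sigma^2)$.

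**Keywords:** Planning under uncertainty, Infinite-armed bandits, Black-box optimization

## 1. Introduction

A door has a keypad, and it opens for some fraction $\rho$ of all codes of a given length. If nothing else is known about the lock, the best way in is to type random codes, which takes about $1/\rho$ attempts. A rejected code says nothing about any other code, however similar the two may be.

Now let the keypad be worn, so that each press fails to register with probability $\eta$. We want a code that usually opens the door in spite of this, and a fraction $\rho$ of the codes do. In the workshop we have a copy of the lock with a perfect keypad, though its mechanism is as opaque as before. Must we still try $1/\rho$ codes? Or is a code that tolerates missed presses easier to find?

This is the *Pitfall!* problem of Goschin et al. [2012], who ran action sequences in an emulator and replaced each action by a no-op with probability $0.05$. They treated the sequences as unrelated arms, since a single changed action can turn success into failure. They left for future work the comparison with planners that use relations between arms.

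We show that the noise itself creates such relations, in every game, and we determine what they are worth. They lower the exponent of $1/\rho$ from $1$ to $1-\eta$, and in the worst case no further.

## 2. Reward-Rich Planning Problem

Let $\mathcal A$ be a set of $A\ge2$ actions. The no-op $\bot$ may or may not belong to $\mathcal A$. A *plan* is a sequence $x\in\mathcal A^H$, and a *game* is an arbitrary function $f:(\mathcal A\cup\{\bot\})^H\to[0,1]$. A *rollout* on an input $y$ of the planner's choice returns an independent reward in $[0,1]$, drawn from a distribution that depends only on $y$ and has mean $f(y)$. States and intermediate rewards are not observed.

Fix $\eta\in(0,1)$ and put $p=1-\eta$. For $I\subseteq[H]$, let $x_I$ agree with $x$ on $I$ and equal $\bot$ elsewhere. Call $I$ *$\alpha$-random* if it contains each step independently with probability $\alpha$. The value of a plan and the richness of the game are

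$$v(x)=E[f(x_I)]\quad(I\text{ is }p\text{-random}),\qquad \rho=P(v(X)\ge r_0)\quad(X\text{ uniform on }\mathcal A^H).$$

A *pull* of $x$ draws a $p$-random $I$ and rolls out $x_I$. Our planner may pull plans, and it may also decide for itself which actions to drop. This is possible whenever the noise is added on top of an emulator, as it was in the *Pitfall!* experiment.

Following Goschin et al., an algorithm is *$(\epsilon,\delta,r_0)$-correct* if, on every game with $\rho>0$, it halts almost surely and with probability at least $1-\delta$ returns a plan of value at least $r_0-\epsilon$. It knows $\eta$ but not $\rho$.

Let $T^*(\rho_0)$ be the minimax expected number of rollouts of a correct algorithm, where the worst case is over all horizons and all games with $\rho\ge\rho_0$. Suppose that at least two actions differ from $\bot$, and fix $0<\epsilon<r_0<1$ and $0<\delta\le1/4$. Our main result, which follows from Theorems 1 and 4, is

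$$\boxed{\;T^*(\rho_0)=\rho_0^{-(1-\eta)+o(1)}\quad\text{as }\rho_0\to0.\;}$$

### 2.1. Related Work

Goschin et al. [2012] give a lower bound of $\Omega(\epsilon^{-2}(1/\rho+\log(1/\delta)))$ for unrelated arms. Later work sharpened the dependence on the confidence, the gaps and the arm distribution [Chandrasekaran and Karp, 2014; Jamieson et al., 2016; Aziz et al., 2018; Gong and Sellke, 2023; Pilliat, 2025]. The factor $1/\rho$ remains throughout, because these algorithms have to draw and test a good arm. As far as we know, theirs were also the best horizon-independent bounds for the problem above.

Faster planners use assumptions on the game, such as Lipschitz rewards in a metric of low dimension [Kleinberg et al., 2008], discounted intermediate rewards [Bubeck and Munos, 2010], or an approximate value function [Beaudin et al., 2026]. Belomestny [2026] determines how transition noise changes the accuracy exponent in Lipschitz MDPs. For general games against nature, Drucker [2020] improves on exhaustive search, with a bound exponential in the number of moves. Reusable trajectories [Kearns et al., 1999] evaluate many policies at once, also at a cost exponential in the horizon.

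Several of our ingredients are known:

- The candidate plans come from uniform crossover [Syswerda, 1989], applied to random blocks of steps.
- Extrapolation in an erasure rate is central to lossy population recovery [Moitra and Saks, 2013; Polyanskiy et al., 2017]. The extrapolation rule we use is Euler summation [Hardy, 1949].
- Lemma B1 is a quantitative case of the link between hypercontractivity and entropy contraction due to Ahlswede and Gács [1976]. Lemma C2 is a complex two-point inequality in the manner of Beckner [1975] and Weissler [1979].
- The proof of Theorem 2 is a planting argument, as in Mossel et al. [2022].

The new part is the shared estimator of Section 5.2, together with the exponents that it yields.

## 3. Example: A Short Game

The exponent $p$ is easy to see when the plan space is small. Take a deterministic game and a small $\gamma>0$. By Hoeffding's inequality, a pull keeps more than $(p+\gamma)H$ actions with probability at most $e^{-2\gamma^2H}$. The other pulls produce at most $2^HA^{(p+\gamma)H}$ different inputs. Rolling out all of these inputs approximates the values of all $A^H$ plans. For large $A$, the cost is roughly the $p$th power of the number of plans.

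This is useless in a reward-rich domain, where $1/\rho$ is far smaller than $A^H$. We could restrict attention to $1/\rho$ random plans, but long independent plans almost never produce the same input. We could instead merge the steps into a few blocks and drop whole blocks. That restores the sharing, but it measures robustness to the wrong noise. Our algorithm drops blocks and then corrects the resulting error.

## 4. Sample Complexity Lower Bound

**Theorem 1** *Suppose that at least two actions differ from $\bot$, and fix $0<\epsilon<r_0<1$ and $0<\delta\le1/4$. For every small enough $\rho_0$ there is a family of deterministic games, each with $\rho\ge\rho_0$ and $H=O(\log\frac1{\rho_0})$, on which every $(\epsilon,\delta,r_0)$-correct algorithm has worst-case expected sample complexity at least*

$$\rho_0^{-(1-\eta)}\exp\Big(-O\big(\sqrt{\log(1/\rho_0)}\big)\Big).$$

*On the same games, a correct bandit algorithm, which draws uniform plans and sees only the rewards of their pulls, needs $\rho_0^{-1+o(1)}$ pulls in expectation.*

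The games are locks that forgive missed presses but no wrong ones. The proof is in Appendix A.

## 5. Algorithms

The planner (Algorithm 1) builds a family of plans, estimates all their values, and tests the one that looks best. The test is the uniform rejection rule of Goschin et al. [2012]. The family grows from stage to stage, so $\rho$ need not be known.

> **Algorithm 1: IterativeCrossoverRejection** $(\epsilon,\delta,r_0)$
>
> For each stage $\nu=1,2,\dots$, repeat the following trial $\lceil M^{3\gamma}\rceil$ times.
> 1. Draw a new crossover family of $M$ plans (Section 5.1).
> 2. Run SharedEvaluation (Section 5.2) and propose the plan with the largest estimate.
> 3. If this is the $i$th proposal overall, pull it $\lceil 8\epsilon^{-2}\ln(2i^2/\delta)\rceil$ times. Return it if the average reward is at least $r_0-\epsilon/2$.

The algorithm has one tuning parameter, an integer $q>\max(2,1/\eta)$. Put

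$$\gamma=\frac1q,\qquad s=\frac{\lfloor pq\rfloor+1}{q},\qquad \tau=\frac ps,\qquad \theta=\frac{p(1-s)}{s(1-p)},\qquad k=8q.$$

Then $p<s\le p+\gamma<1$ and $\tau,\theta\in(0,1)$. Choose the remaining constants in this order:

1. $\lambda>0$ with $(1+\lambda)A^\lambda-1+\lambda\le\gamma$;
2. $\zeta\in(0,1]$ as in Lemma C2, depending only on $k,p,s$;
3. a power of two $B$ with $B^\gamma\ge2^{1/\lambda}$ and $B^{\gamma/4}\ge264/\zeta$;
4. an odd integer $d\ge3$ with $\theta^{d/(4q^2)}\le B^{-4}$.

Stage $\nu$ uses the integers

$$m=q^d\nu,\qquad M=B^m,\qquad R=m/q^2,\qquad D=\gamma\log_2M,\qquad N=k\cdot22^{2D}.$$

Below, $C$ and $c_0$ denote positive constants that depend only on $A,\eta,q$. The value of $C$ may change from line to line.

### 5.1. Crossover Families

Let $\mathcal C=[q]^d\times[\nu]$ be a grid of $m$ *cells*. Assign each step $i\in[H]$ to an independent uniform cell $h(i)$, and draw $B$ independent uniform plans $X^1,\dots,X^B$. Each $\omega\in[B]^{\mathcal C}$ selects one of these parents for every cell, and so defines a plan

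$$x^\omega_i=X_i^{\omega(h(i))}.$$

For fixed $\omega$, the plan $x^\omega$ is uniform and independent of $h$. The $M$ plans in the family are highly dependent. Even so, they are nearly as good as independent plans at finding a rare set.

**Theorem 2** *Let $\Gamma$ be any set containing at least a fraction $1/M$ of all plans. The crossover family meets $\Gamma$ with probability at least $M^{-2\gamma}$.*

The proof is in Appendix B. The point is that a random fraction $\alpha$ of the steps carries little more than a fraction $\alpha$ of the information needed to lie in $\Gamma$.

### 5.2. Shared Evaluation

We look at each plan through $d$ *views*. In view $l\in[d]$, a cell $c$ is *lit* if $c_l\le sq$. An *$l$-line* is a set of $q$ cells that differ only in coordinate $l$, so there are $m/q$ such lines. Given a set $U$ of $l$-lines and a number $z$, define

$$t_c=\tau\,\mathbf 1[c\text{ is lit}],\qquad t_c(U,z)=t_c+z\,(p-t_c)\,\mathbf 1[c\text{ lies on a line in }U].$$

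For $z\in[0,1]$, *experiment* $(l,U,z)$ on a plan $x$ keeps each step $i$ independently with probability $t_{h(i)}(U,z)$, drops the other steps, and performs a rollout. Given $x$ and $h$, its mean reward is a polynomial $g_{l,U}(z)$.

If $U$ contains every line, then $g_{l,U}(1)=v(x)$. If instead $|U|\le R$, the experiment can keep steps from at most $sm+qR=(s+\gamma)m$ cells. Call these cells *visible*. Plans that select the same parents on the visible cells can share the experiment.

To pass from the second kind of experiment to the first, we use the linear functional

$$\mathcal Eg=\sum_{j=0}^R\beta_j\,[z^j]g,\qquad \beta_j=P\big(\mathrm{Bin}(R,1-\theta)\ge j\big),$$

where $[z^j]g$ is the coefficient of $z^j$ in $g$.

> **Algorithm 2: SharedEvaluation**
>
> 1. Put $z_i=\zeta i/(22D)$ for $i=0,\dots,D$. For every view $l$, set $U$ with $|U|\le R$, node $z_i$, and selection of parents on the visible cells, run experiment $(l,U,z_i)$ independently $N$ times and store the average reward.
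> 2. For every $\omega,l,U$, let $\hat g_{l,U}$ be the polynomial of degree at most $D$ through the $D+1$ stored averages that match $\omega$. Put
> $$\hat V_l=\sum_{|W|\le R}\ \sum_{U\subseteq W}(-1)^{|W\setminus U|}\,\mathcal E\hat g_{l,U},$$
> where $W$ ranges over sets of $l$-lines.
> 3. Return $\hat v(\omega)=\operatorname{median}(\hat V_1,\dots,\hat V_d)$ for every $\omega$.

**Theorem 3** *For every game and every horizon,* **SharedEvaluation** *uses at most $dk\,M^{1-\eta+13\gamma}$ rollouts, all chosen before any reward is seen. With probability at least $1-M^{-2}$ over the family and the rollouts,*

$$\max_\omega|\hat v(\omega)-v(x^\omega)|\le CM^{-c_0}.$$

The proof is in Appendix C and has two parts. First, applying $\mathcal E$ to the polynomial in which $U$ contains every line gives an ideal estimate of $v(x)$. It fails with probability at most a small power of $1/M$, which is not enough for $M$ plans. However, it depends on $h$ only through coordinate $l$. The $d$ ideal estimates are therefore independent, and their median is reliable enough.

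Second, the ideal estimates can be recovered from shared experiments. A coefficient of order at most $R$ is a sum of terms that each involve at most $R$ lines, so inclusion–exclusion recovers it exactly. A moment bound for complex $z$ shows that this computation is stable, whatever the horizon.

### 5.3. Iterative Crossover Rejection (ICR)

Combining the two components gives the upper bound, which is proved in Appendix D.

**Theorem 4** *Algorithm* **ICR** *is $(\epsilon,\delta,r_0)$-correct for all $\epsilon,\delta\in(0,1)$. On every game, of any horizon, its expected number of rollouts is at most*

$$C\left(\rho^{-(1-\eta+17/q)}+\epsilon^{-C}\right)\log\frac2\delta .$$

Since $q$ can be arbitrarily large, this matches the exponent in Theorem 1.

## 6. Illustrating the Algorithms

Let $\bot\notin\mathcal A$, and consider a game that pays $1$ exactly when one of the first two actions is dropped and the other is kept. Every plan has value $2p(1-p)$. Suppose that both steps fall in the same cell. Keeping or dropping whole cells then always gives reward $0$, and averaging cannot remove this bias.

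Take a view in which that cell is unlit. If $U$ misses its line, then $g_{l,U}=0$. Otherwise $g_{l,U}(z)=2pz(1-pz)$. With exact averages, Algorithm 2 computes

$$\hat V_l=2p\beta_1-2p^2\beta_2,\qquad \beta_1=1-\theta^R,\qquad \beta_2=1-\theta^R-R(1-\theta)\theta^{R-1}.$$

This is exponentially close to the true value. The algorithm did not need to know which steps matter, or that they share a cell.

## 7. Application: *Pitfall!* and Other Kinds of Noise

For games with the eight actions and the $5\%$ noise of the *Pitfall!* experiment, the minimax exponent is exactly $0.95$.

Theorem 4 also applies when a dropped action is replaced by the previously executed action or by a random one. It suffices to take $\bot\notin\mathcal A$ and to make the replacement part of the game. Under the standard Atari protocol of sticky actions with $\eta=1/4$ [Machado et al., 2018], a reliable open-loop plan can thus be found in $\rho^{-3/4-o(1)}$ rollouts.

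Because the bound does not depend on the horizon, it extends to continuous actions. In the *Gaussian problem*, a game is a measurable function $f:\mathbb R^H\to[0,1]$, and the planner may roll out any input. Values and richness are given by $v(x)=E[f(x+\sigma Z)]$ and $\rho=P(v(X)\ge r_0)$, where $X$ and $Z$ are standard Gaussian vectors.

**Theorem 5** *Fix $\sigma>0$, $0<\epsilon<r_0<1$ and $0<\delta\le1/4$. In the Gaussian problem, with the worst case taken over all dimensions and all games,*

$$T^*(\rho_0)=\rho_0^{-1/(1+\sigma^2)+o(1)}.$$

The proof (Appendix E) writes each real action as a sum of many small signed actions. Dropping some of them produces approximately Gaussian noise.

## 8. Conclusion

We determined the sample complexity exponent of reward-rich planning under dropped actions and under Gaussian noise. A game may have no local structure, but robustness to action noise always has enough structure to beat generate-and-test by a polynomial factor.

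These are results about exponents. The constants are enormous, and we do not claim that ICR would beat greedy rejection on actual *Pitfall!* screens. ICR also saves only rollouts, since it still computes an estimate for every candidate. We leave open the exact exponent for sticky actions, and the exponent for a planner that can pull plans but cannot control the noise.

## Appendix A. Proof of Theorem 1

**Proof** Let $K\ge2$ be the number of actions other than $\bot$. Let $n$ be the largest multiple of $K$ with $(2n+1)K^n\le1/\rho_0$, so that $n\ln K=\ln(1/\rho_0)-O(\log\log(1/\rho_0))$. Put

$$H=nA/K\le2n,\qquad \kappa=pn-\sqrt{\tfrac n2\ln\tfrac1{1-r_0}}.$$

Call an entry *active* if it differs from $\bot$. For $w\in(\mathcal A\setminus\{\bot\})^H$, let $f_w(y)=1$ if $y$ has at least $\kappa$ active entries and all of them agree with $w$. Otherwise let $f_w(y)=0$.

**Richness.** The number of active entries in a uniform plan is binomial with integer mean $n$. Its most likely value is therefore $n$, which has probability at least $1/(2n+1)$. These $n$ entries all agree with $w$ with probability $K^{-n}$. Such a plan has value $P(\mathrm{Bin}(n,p)\ge\kappa)\ge r_0$, by Hoeffding's inequality. Hence $\rho\ge\rho_0$.

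**Sample Complexity.** Suppose that a correct algorithm uses at most $T$ rollouts in expectation on every $f_w$. With probability at least $1/2$, it returns a plan of value at least $r_0-\epsilon$ within $4T$ rollouts. Stop it after $4T$ rollouts and, if it has returned a plan, pull that plan once. This procedure sees a reward of $1$ with probability at least $(r_0-\epsilon)/2$.

Now draw $w$ uniformly. Every fixed input $y$ has $P(f_w(y)=1)\le K^{-\kappa}$. Up to the first reward of $1$, the procedure uses the inputs it would use if all rewards were $0$, and these are independent of $w$. A union bound gives

$$(4T+1)K^{-\kappa}\ge(r_0-\epsilon)/2, \tag{1}$$

which proves the first claim.

**Bandit Algorithms.** A plan with $u$ correct and $j$ incorrect active entries has value $\eta^jP(\mathrm{Bin}(u,p)\ge\kappa)$. A value of at least $r_0-\epsilon$ requires $j=O(1)$ and $u\ge n-O(\sqrt n)$. The fraction of such plans is at most $H^{O(1)}K^{-n+O(\sqrt n)}=\rho_0^{1-o(1)}$.

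A bandit algorithm that halts within $4T$ pulls uses at most $4T+1$ independent uniform plans, counting the one it returns. Thus $(4T+1)\rho_0^{1-o(1)}\ge1/2$. ∎

## Appendix B. Proof of Theorem 2

We use the standard tensorization principle, a consequence of Minkowski's inequality [Beckner, 1975]: if $1\le a\le b<\infty$, a tensor product of linear maps $L^a\to L^b$ of norm at most $1$, on finite probability spaces, has norm at most $1$.

**Lemma B1** *Let $X$ be a uniform plan, and let $I$ be an independent $\alpha$-random set, where $\alpha\in[0,1]$. Put $\alpha'=\min\{1,\alpha(1+\lambda)A^\lambda\}$. Every function $\psi\ge0$ on $\mathcal A^H$ satisfies*

$$\big\|E[\psi(X)\mid I,X_I]\big\|_{1+\lambda}\le\|\psi\|_{1+\lambda\alpha'} .$$

**Proof** By tensorization we may take $H=1$. Normalize so that $E\psi=1$, which gives $\psi\le A$. Define

$$\phi_t(y)=y^{1+t}-1-(1+t)(y-1)\ge0.$$

The desired inequality reads

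$$1+\alpha E\phi_\lambda(\psi)\le\big(1+E\phi_{\lambda\alpha'}(\psi)\big)^{(1+\lambda)/(1+\lambda\alpha')}.$$

The exponent is at least $1$, so it suffices to show that $\alpha\phi_\lambda\le\phi_{\lambda\alpha'}$ on $[0,A]$. This is immediate if $\alpha'=1$. Otherwise, for $0<y\le A$,

$$\alpha\phi_\lambda''(y)=\alpha\lambda(1+\lambda)y^{\lambda-1}\le\lambda\alpha'y^{\lambda\alpha'-1}\le\phi_{\lambda\alpha'}''(y).$$

Both functions and their first derivatives vanish at $y=1$. Integrating twice finishes the proof. ∎

**Proof of Theorem 2** In this proof, let $\rho\ge1/M$ be the fraction of plans in $\Gamma$. Let $Y$ count the indices $\omega$ with $x^\omega\in\Gamma$. Then

$$P(Y>0)=\sum_\omega\rho\,E[1/Y\mid x^\omega\in\Gamma]. \tag{2}$$

Fix $\omega$. For a set $J$ of cells, put $\alpha=|J|/m$ and $I=h^{-1}(J)$. The set $I$ is $\alpha$-random and independent of $x^\omega$. Let $\pi_J$ be the probability that resampling $x^\omega$ outside $I$ gives a member of $\Gamma$. Lemma B1, applied to the indicator of $\Gamma$, yields

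$$E[\pi_J^\lambda\mid x^\omega\in\Gamma]=\rho^{-1}E[\pi_J^{1+\lambda}]\le\rho^{\lambda(1-\alpha')/(1+\lambda\alpha')}\le\rho^{\lambda(1-\alpha-\gamma)}.$$

The last step uses $(1-\alpha')/(1+\lambda\alpha')\ge1-\alpha'-\lambda\ge1-\alpha-\gamma$, which holds by the choice of $\lambda$.

At most $M^{1-\alpha}$ indices $\omega'$ agree with $\omega$ on exactly the cells in $J$. Given $h$ and $x^\omega$, each corresponding plan lies in $\Gamma$ with probability $\pi_J$. Since $y\mapsto y^\lambda$ is concave and subadditive,

$$E[Y^\lambda\mid h,x^\omega]\le\sum_JM^{\lambda(1-|J|/m)}\pi_J^\lambda .$$

Using $M\rho\ge1$, we obtain

$$E[Y^\lambda\mid x^\omega\in\Gamma]\le2^m(M\rho)^\lambda\rho^{-\lambda\gamma}.$$

Jensen's inequality now gives $E[1/Y\mid x^\omega\in\Gamma]\ge2^{-m/\lambda}\rho^\gamma/(M\rho)$. By (2) and the choice of $B$, we conclude that $P(Y>0)\ge2^{-m/\lambda}\rho^\gamma\ge M^{-2\gamma}$. ∎

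## Appendix C. Proof of Theorem 3

Fix $\omega$ and condition on $x^\omega=x$. The cells $h(i)$ remain independent and uniform. Probabilities and norms in the three lemmas below refer to this conditional distribution.

For $t\in\mathbb C^H$, define the multilinear polynomial

$$\Phi(t)=\sum_{I\subseteq[H]}f(x_I)\prod_{i\in I}t_i\prod_{i\notin I}(1-t_i)=\sum_{S\subseteq[H]}a_S\prod_{i\in S}\frac{t_i-p}{\sqrt{p(1-p)}} .$$

The $a_S$ are the $p$-biased Fourier coefficients of $I\mapsto f(x_I)$. Thus $a_\emptyset=v(x)$, and Parseval's identity gives $\sum_Sa_S^2\le1$. The polynomial $g_{l,U}(z)$ is $\Phi$ evaluated at the rates $t_{h(i)}(U,z)$.

Write $g_l$ for the case in which $U$ contains every $l$-line, and define the *ideal estimate* $V_l=\mathcal Eg_l$.

**Lemma C1** *The variables $V_1,\dots,V_d$ are independent, and $E(V_l-v(x))^2\le\theta^R/(1-\theta)$.*

**Proof** In view $l$, put $\xi_i=(t_{h(i)}-p)/\sqrt{p(1-p)}$. These variables are independent, with mean $0$ and variance $\theta$. We have

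$$g_l(z)=\sum_Sa_S(1-z)^{|S|}\prod_{i\in S}\xi_i .$$

This depends only on the $l$th coordinates of the cells $h(i)$, which proves independence. Let $Q(j)=\mathcal E[(1-z)^j]$, so that $Q(0)=1$. By orthogonality,

$$E(V_l-v(x))^2=\sum_{S\ne\emptyset}a_S^2\,\theta^{|S|}Q(|S|)^2\le\sup_{j\ge1}\theta^jQ(j)^2 .$$

The function $z(u)=(1-\theta)u/(1-\theta u)$ is the generating function of the waiting time for a success of probability $1-\theta$. Hence, for every $j\ge0$,

$$\sum_{i\le R}[u^i]z(u)^j=P(\mathrm{Bin}(R,1-\theta)\ge j).$$

It follows that $\mathcal Eg=\sum_{i\le R}[u^i]g(z(u))$ for every polynomial $g$. With $y=\sqrt\theta\,u$, we have

$$\theta^{j/2}(1-z(u))^j=\left(\frac{\sqrt\theta-y}{1-\sqrt\theta\,y}\right)^j=:\sum_{i\ge0}b_iy^i .$$

This function of $y$ is analytic on the closed unit disc and has modulus $1$ on its boundary, so $\sum_ib_i^2=1$. For $j\ge1$ it vanishes at $y=\sqrt\theta$. Therefore

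$$\theta^{j/2}Q(j)=\sum_{i\le R}b_i\theta^{i/2}=-\sum_{i>R}b_i\theta^{i/2}.$$

By Cauchy–Schwarz, $\theta^jQ(j)^2\le\theta^{R+1}/(1-\theta)$. ∎

**Lemma C2** *There is $\zeta\in(0,1]$, depending only on $k,p,s$, such that $\|g_{l,U}(z)\|_k\le1$ for every $l$ and $U$ and every complex $z$ with $|z|\le\zeta$.*

**Proof** Write $F(y)=|y|^k$. We first show that, for all $u,w\in\mathbb C$ and $|z|\le\zeta$, with $\Delta=w-u$,

$$(1-s)F(u+zp\Delta)+sF\big(u+\tau\Delta+z(p-\tau)\Delta\big)\le(1-p)F(u)+pF(w). \tag{3}$$

By homogeneity, assume that $\max(|u|,|w|)=1$. At $z=0$, the right side minus the left side equals

$$s\big[(1-\tau)F(u)+\tau F(w)-F(u+\tau\Delta)\big].$$

Put $b=(1-\tau)|u|^2+\tau|w|^2$, so that $b\ge\tau(1-\tau)$. Convexity gives $(1-\tau)F(u)+\tau F(w)\ge b^{k/2}$. Also $|u+\tau\Delta|^2=b-\tau(1-\tau)|\Delta|^2$, so

$$F(u+\tau\Delta)\le b^{k/2-1}\big(b-\tau(1-\tau)|\Delta|^2\big).$$

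Thus (3) holds at $z=0$ with a margin of at least $\mu|\Delta|^2$, where $\mu=s(\tau(1-\tau))^{k/2}$.

For $|z|\le1$, the two arguments on the left of (3) move by $e_0=zp\Delta$ and $e_1=z(p-\tau)\Delta$. They stay in the disc of radius $3$. Regard $F$ as a polynomial on $\mathbb R^2$, and let $\Lambda$ be a Lipschitz constant for $\nabla F$ on this disc. The move $e_i$ changes $F$ by $\nabla F(u)\cdot e_i$, up to an error of at most $2\Lambda|z||\Delta|^2$. The linear terms cancel because $(1-s)e_0+se_1=0$. So (3) holds with $\zeta=\min\{1,\mu/(2\Lambda)\}$.

Inequality (3) says that the map

$$T_z(u,w)=\big(u+zp\Delta,\ u+\tau\Delta+z(p-\tau)\Delta\big)$$

has norm at most $1$ from $L^k(\mathrm{Bernoulli}(p))$ to $L^k(\mathrm{Bernoulli}(s))$.

Now condition on all coordinates of $h$ other than coordinate $l$. This determines which steps lie on lines in $U$. The steps are still lit independently with probability $s$. As a function of the set of lit steps, $g_{l,U}(z)$ is obtained from $I\mapsto f(x_I)$ by applying $T_z$ or $T_0$ in each coordinate. Tensorization and $|f|\le1$ give the claim. ∎

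**Lemma C3** *For every $l$, $\|\hat V_l-V_l\|_k\le M^{-3\gamma/4}$.*

**Proof** Expand $\Phi$ around the rates $t_{h(i)}$. By multilinearity, there are numbers $b_S$, not depending on $U$, such that $[z^j]g_{l,U}$ is the sum of $b_S$ over all sets $S$ of $j$ steps that lie on lines in $U$. Consequently,

$$\sum_{U\subseteq W}(-1)^{|W\setminus U|}[z^j]g_{l,U}$$

is the sum of $b_S$ over the sets of $j$ steps that occupy exactly the lines in $W$. A set of $j\le R$ steps occupies at most $R$ lines. We therefore have the exact identity

$$V_l=\sum_{|W|\le R}\ \sum_{U\subseteq W}(-1)^{|W\setminus U|}\,\mathcal Eg_{l,U}. \tag{4}$$

It remains to compare $g=g_{l,U}$ with $\hat g=\hat g_{l,U}$. Substitute $z=\zeta u/22$, so that the nodes become $u=i/D$. By Lemma C2, Cauchy's integral formula and Minkowski's inequality, the coefficient of $u^j$ in $g$ has $L^k$ norm at most $22^{-j}$. At each node, $g$ thus differs from its Taylor polynomial of degree $D$ by at most $22^{-D}$ in $L^k$.

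Given $x$ and $h$, each stored average is an average of $N$ independent variables in $[0,1]$ whose mean is the value of $g$ at that node. Integrating Hoeffding's inequality bounds its error by $\sqrt{k/N}=22^{-D}$ in $L^k$.

Every coefficient of the $i$th Lagrange polynomial for the nodes $0,1/D,\dots,1$ is at most $(2D)^D/(i!\,(D-i)!)$ in absolute value. Summing over $i$ gives $(4D)^D/D!\le11^D$. Interpolation reproduces the Taylor polynomial exactly. So, for $j\le R\le D$,

$$\big\|[z^j](\hat g-g)\big\|_k\le(22/\zeta)^R\cdot11^D\cdot2\cdot22^{-D}=2(22/\zeta)^RM^{-\gamma}.$$

There are at most $3^m$ pairs $(U,W)$ in (4), and $0\le\beta_j\le1$. By the choice of $B$,

$$\|\hat V_l-V_l\|_k\le3^m(R+1)\cdot2(22/\zeta)^RM^{-\gamma}\le(264/\zeta)^mM^{-\gamma}\le M^{-3\gamma/4}.\qquad∎$$

**Proof of Theorem 3**

**Sample Complexity.** There are $d$ views, at most $2^{m/q}\le M^\gamma$ sets $U$ per view, and $D+1\le M^\gamma$ nodes. Each combination has at most $M^{s+\gamma}\le M^{p+2\gamma}$ selections of parents on the visible cells. Finally, $N\le k2^{9D}=kM^{9\gamma}$. The product is at most $dk\,M^{p+13\gamma}$.

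**Correctness.** Put $\epsilon_1=2\theta^{R/4}/\sqrt{1-\theta}$. Lemma C1 and Chebyshev's inequality give $P(|V_l-v(x)|>\epsilon_1)\le\theta^{R/2}/4$. By independence and the choice of $d$, the probability that this happens in more than half of the views is at most

$$2^d\big(\theta^{R/2}/4\big)^{d/2}=\theta^{Rd/4}\le M^{-4}.$$

Lemma C3 and Markov's inequality give

$$P\big(|\hat V_l-V_l|>M^{-\gamma/4}\big)\le M^{-\gamma k/2}=M^{-4}.$$

Outside an event of probability at most $(d+1)M^{-4}$, the median $\hat v(\omega)$ is therefore within $\epsilon_1+M^{-\gamma/4}\le CM^{-c_0}$ of $v(x)$. Remove the conditioning on $x$ and take a union bound over $\omega$. The total failure probability is at most $(d+1)M^{-3}\le M^{-2}$. ∎

## Appendix D. Proof of Theorem 4

**Proof**

**Sample Complexity.** Write $M_\nu=M_1^\nu$ for the value of $M$ at stage $\nu$. Let $\nu_*$ be the first stage at which

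$$M\rho\ge1,\qquad CM^{-c_0}\le\epsilon/8,\qquad M^\gamma\ge\epsilon^{-2},$$

with the constants of Theorem 3. Then $M_*:=M_{\nu_*}$ is at most $C\max(1/\rho,\epsilon^{-C})$.

Consider a trial at any stage $\nu\ge\nu_*$. By Theorems 2 and 3, with probability at least $M^{-2\gamma}-M^{-2}$ the family contains a plan of value at least $r_0$ and all estimates are accurate to $\epsilon/8$. The proposal then has value at least $r_0-\epsilon/4$. By Hoeffding's inequality, it passes the test with probability at least $1/2$.

Each such trial thus halts the algorithm with probability at least $M^{-2\gamma}/4$, whatever happened before. The whole stage fails to halt with probability at most $\exp(-M^\gamma/4)$.

At most $M_\nu^2$ proposals are made through stage $\nu$. Counting evaluations and tests, and using $\epsilon^{-2}\le M_*^\gamma$, any stage $\nu$ costs at most $CM_\nu^{p+16\gamma}M_*^\gamma\log(2/\delta)$ rollouts. The costs up to stage $\nu_*$ form a geometric sum. The expected total is therefore at most

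$$CM_*^{p+17\gamma}\log\frac2\delta\ \Big(1+\sum_{j\ge0}M_1^{(j+1)(p+16\gamma)}e^{-M_1^{j\gamma}/4}\Big).$$

The series converges to a constant, which gives the stated bound.

**Correctness.** The expected cost is finite, so the algorithm halts almost surely. The tests use fresh pulls. By Hoeffding's inequality, an $i$th proposal of value below $r_0-\epsilon$ is accepted with probability at most $\delta/(2i^2)$. These probabilities sum to less than $\delta$. ∎

## Appendix E. Proof of Theorem 5

**Proof**

**Upper Bound.** Fix $0<\sigma_1<\sigma$, and put $\sigma_2=\sqrt{\sigma^2-\sigma_1^2}$ and $p=1/(1+\sigma_1^2)$. The function $F(y)=E[f(y+\sigma_2Z)]$ can be sampled with one rollout. Both $F$ and $v(x)=E[F(x+\sigma_1Z)]$ are $(1/\sigma_2)$-Lipschitz.

For an integer $n$, define a discrete game with actions $\pm1$, no-op $0$ and horizon $Hn$ by

$$f_n(y)=F(L(y)/p),\qquad L(y)_i=n^{-1/2}\sum_{j=1}^ny_{ij}.$$

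Let $v_n$ be its value function when each action is kept with probability $p$.

For a fixed sign plan $x$, the vector $L(x_I)/p-L(x)$ has independent coordinates. Each is a sum of independent centered terms, bounded by $1/(p\sqrt n)$, with total variance $(1-p)/p=\sigma_1^2$. The Lindeberg central limit theorem applies along every sequence of sign plans. Since the variances are fixed, the vector converges to $\sigma_1Z$ in Wasserstein-1 distance, uniformly in $x$. Hence

$$\sup_x|v_n(x)-v(L(x))|\to0,$$

at a rate that does not depend on $f$. Likewise, for uniform $x$, the vector $L(x)$ converges to a standard Gaussian vector in Wasserstein-1 distance.

At each stage we can therefore choose $n$, without knowing $f$, so that

$$\sup_x|v_n(x)-v(L(x))|\le\epsilon/32,\qquad P\big(v(L(x))\ge r_0-\epsilon/16\big)\ge\rho-1/M .$$

Run steps 1 and 2 of Algorithm 1 on $f_n$. In step 3, test the decoded plan $L(x)$ under the true Gaussian noise.

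Once $M\rho\ge2$ and $CM^{-c_0}\le\epsilon/32$, Theorems 2 and 3 show that the decoded proposal has value at least $r_0-\epsilon/4$ with probability at least $M^{-2\gamma}-M^{-2}$. No rollout count depends on $n$ or $H$. The argument of Appendix D now gives correctness and the exponent $p+17/q$. Let $\sigma_1\uparrow\sigma$ and $q\to\infty$.

**Lower Bound.** For $w\in\{\pm1\}^H$ and $t>0$, let

$$f_w(y)=\mathbf 1\big[\langle w,y\rangle>t\|y\|_2\big].$$

For uniform $w$, Hoeffding's inequality gives $P(f_w(y)=1)\le e^{-t^2/2}$ for every $y$. The argument for (1) shows that $\Omega(e^{t^2/2})$ rollouts are needed, provided the games have $\rho>0$.

To bound the richness, fix $b>0$ with $P(Z_1>-b)>r_0$. Consider plans satisfying

$$\|x\|_2^2\le(1+1/t)H,\qquad\langle w,x\rangle\ge\big((t+1)\sqrt{1+\sigma^2}+b\sigma\big)\sqrt H .$$

As $H\to\infty$, the event $\|x+\sigma Z\|_2\le(1+1/t)\sqrt{(1+\sigma^2)H}$ has probability tending to $1$, uniformly over these plans. If also $\langle w,Z\rangle>-b\sqrt H$, then $f_w(x+\sigma Z)=1$. So all these plans have value at least $r_0$ for large $H$.

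Taking $H$ large in terms of $t$, we obtain

$$\rho\ge\tfrac12P\big(Z_1\ge(t+1)\sqrt{1+\sigma^2}+b\sigma\big)=e^{-(1+\sigma^2+o(1))t^2/2}\qquad(t\to\infty).$$

Choose $t$ so that this lower bound equals $\rho_0$. Then $e^{t^2/2}=\rho_0^{-1/(1+\sigma^2)+o(1)}$, as required. ∎
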